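\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\wh}{\widehat{\omega}}
\newcommand{\whi}{\overline{\omega}}
\newcommand{\wlo}{\underline{\omega}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\eff}{\mathrm{eff}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Tariffs for Full Information Revelation in Demand Response:\\
Increasing Blocks and Infinitely Divisible Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A demand response aggregator that cannot commit to a dispatch rule must rely on nonbinding reports, and under a flat tariff these reports are typically coarse. This paper studies when a pre-announced nonlinear tariff removes the resulting welfare loss. The tariff depends on a consumer's metered load, but not on its report or on the realized cost. For one time slot, quadratic payoffs and independent types, we first show that piecewise-linear tariffs bring equilibrium welfare arbitrarily close to the first best, for any number of consumers and without a fixed set of dispatched consumers. Our main result concerns increasing-block tariffs in the same model under a random supply cost. Suppose that one consumer's range of valuations extends from the lowest clearing price to the highest valuation. Then such tariffs can make price-taking consumers truthful if and only if the law of the price, below the highest valuation, is proportional to an infinitely divisible law on $[0,\infty)$. The blocks are read off the L\'evy measure. In large finite populations, this condition gives first-best approximate equilibria and, under an additional regularity condition, asymptotically efficient exact equilibria. When it fails, increasing-block tariffs with bounded rates lose welfare in proportion to the population. For price-taking multi-slot loads, Gaussian prices admit an explicit truthful tariff for every polyhedral feasible set and every smooth, strongly concave utility that is linear in the type. No other finite-variance price law admits tariffs that are truthful at all valuations for all such loads.
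\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\omega_n,\wh_n,\Omega_n$}]
\item[$\mathcal V,N,k$] Consumer set; its size; number of replicas.
\item[$\omega_n,\wh_n,\Omega_n$] Type; posterior mean; type support.
\item[$\alpha_n,a,b$] Satiation parameter; cost coefficients.
\item[$x_n,X,t_n$] Dispatch; total load; tariff.
\item[$\Lambda,\lambda$] Clearing price in a finite population; its large-population limit.
\item[$\mu,\lambda_0$] Law of $\lambda$; lowest point of its support.
\item[$\nu,K$] L\'evy measure; canonical measure.
\item[$\Loss,\mathrm{RW}$] Welfare loss; recovered welfare.
\item[FC, NC] Full communication; no communication.
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{A}{n} aggregator that schedules flexible loads needs to know how much each consumer values electricity. It can ask, but the answers cannot be verified, and a consumer who expects them to affect its dispatch has reason to distort them. Renewable generation makes the problem harder, because the cost of supply is unknown both when the retail tariff is posted and when consumers report.

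Efficient solutions are classical when bills may respond to reports or to realized costs. Groves transfers \cite{groves}, expected-externality transfers \cite{agv} and priority service \cite{chao} charge for the report itself. Real-time pricing passes the realized cost through and avoids the inefficiency of time-invariant rates \cite{borenstein}. A regulated retail bill, however, is usually a pre-announced function of the meter reading.

Munif \emph{et al.}\ \cite{munif} study demand response (DR) under this restriction as a cheap-talk game \cite{cs}, extending the single-consumer model of \cite{larrousse}. Their tariff is flat and their cost function is deterministic. When the set of dispatched consumers does not depend on the reports, they reduce the game to single-sender games with state-dependent bias \cite{gordon} and find the flat rate $p^*$ that minimizes the mean-squared bias. Revelation remains partial at every flat rate. Varying participation, intertemporal coupling and network constraints lie outside their theory.

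This paper asks when the tariff can remove the loss altogether, and what shape it must then have. A report determines only a distribution of meter readings, so the tariff has to solve an integral equation. The closest earlier results concern agency with noisy observation, where spanning and deconvolution arguments replace a menu of contracts by one contract on the outcome \cite{melumad,caillaud}. Our Theorem~\ref{thm:finite} uses arguments of that kind. In our other results the noise is the price itself, so its law enters both sides of the equation, and load constraints censor the outcome. These two features tie the shape of the tariff to the structure of the price law. We rely on two known identities: Steutel's convolution identity for infinitely divisible laws \cite{steutel}, and Stein's identity \cite{stein} as used for degrees of freedom in constrained regression \cite{meyer}. To our knowledge, their connection with tariff design and the resulting characterizations are new. We make three contributions.

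1) \emph{Efficiency in Every Participation Regime.} In the single-slot model of \cite{munif}, piecewise-linear tariffs support exact equilibria arbitrarily close to the first best. Nonlinear tariffs attain the first best under a fixed active set, and also when every consumer's valuation may fall below the cost intercept (Theorem~\ref{thm:finite}).

2) \emph{A Characterization for Increasing-Block Tariffs.} With a random cost, and under a support condition, increasing-block tariffs can make price takers truthful exactly when the clearing price is infinitely divisible below the highest valuation (Theorem~\ref{thm:main}). If it is not, and rates are bounded, the loss is linear in the population. Under the same support condition, flat tariffs have a linear loss whenever the price is random below the highest valuation (Corollary~\ref{cor:gap}). In finite populations with price impact, the equilibria of Theorem~\ref{thm:main} are approximate. Theorem~\ref{thm:exact} gives exact, asymptotically efficient ones for a class of costs with random spikes.

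3) \emph{Capacity Limits, Storage and Networks.} For price takers with polyhedral feasible sets, truthful tariffs exist for all loads and all valuations exactly when prices, assumed to have finite variance, are Gaussian (Theorem~\ref{thm:gauss}). With Gaussian types and bills that may read all meters, the same formula gives an exact first-best equilibrium in a finite network (Corollary~\ref{cor:network}).

Section~\ref{sec:model} sets up the game. Sections~\ref{sec:finite}, \ref{sec:block} and~\ref{sec:multi} present the three contributions in turn. Section~\ref{sec:perf} gives examples, and Section~\ref{sec:conc} closes with open questions. The longer proofs are in the appendices.

\noindent\textbf{Notation.} We write $y^+=\max\{y,0\}$, $\delta_0$ for the unit mass at zero, and $*$ for convolution. For a measure $\eta$ on $[0,\infty)$, $y\eta$ denotes the measure $y\,\eta(dy)$, and $\widetilde\eta(s)=\int e^{-sy}\eta(dy)$.

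\section{Strategic Communication Model}\label{sec:model}
\subsection{System Model}
Consumers $n\in\mathcal V=\{1,\dots,N\}$ have independent private types $\omega_n$, with continuous, strictly positive densities $\psi_n$ on $\Omega_n=[\wlo_n,\whi_n]$. Let $\whi=\max_n\whi_n>0$. For a dispatch $\bm x\in\R_{\ge0}^N$ with total load $X$, Consumer $n$ and the Aggregator receive
\begin{align}
u_{\mathrm S,n}&=\omega_nx_n-\tfrac{\alpha_n}{2}x_n^2-t_n(x_n),\\
u_{\mathrm R}&=\sum_{n\in\mathcal V}\Big(\omega_nx_n-\tfrac{\alpha_n}{2}x_n^2\Big)-aX^2-bX,
\end{align}
where $\alpha_n>0$ and $a\ge0$. The intercept $b\ge0$ is random, has finite variance, and is independent of the types. The model of \cite{munif} is the case in which $b$ is constant, $a>0$ and $t_n(x)=px$.

A \emph{tariff} is a Borel function that is bounded on bounded sets. It is \emph{flat} if it is linear. It is an \emph{increasing-block tariff} if $t(x)=\int_0^xp(y)\,dy$ for a nonnegative, nondecreasing and bounded marginal rate $p$. We allow a continuum of blocks.

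\subsection{Modeling Assumptions and Scope}
(1) \emph{Billing:} Bills never depend on messages or on $b$. Except in Corollary~\ref{cor:network}, they depend only on the consumer's own meter.

(2) \emph{Knowledge:} The parameters and distributions are common knowledge, and tariffs may differ across consumers.

(3) \emph{Dispatch:} As in \cite{munif}, consumers are risk neutral in money and follow the dispatch, and the Aggregator cannot commit to a dispatch rule.

\subsection{Game Timeline and Equilibrium Concept}
The tariffs are announced first. Each consumer then learns its type and sends a costless message $m_n=\sigma_n(\omega_n)$. Finally, the Aggregator observes the messages and $b$, and maximizes expected welfare. Given posterior means $\wh_n$, the Karush--Kuhn--Tucker conditions yield the unique dispatch
\begin{equation}\label{eq:dispatch}
x_n=\frac{(\wh_n-\Lambda)^+}{\alpha_n},\qquad
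\Lambda=b+2a\sum_{j\in\mathcal V}\frac{(\wh_j-\Lambda)^+}{\alpha_j}.
\end{equation}

\begin{definition}[Equilibrium]
Consider strategies $\sigma_n$, maps $\wh_n(\cdot)$ from messages to $\Omega_n$ with $\wh_n(m_n)=\E[\omega_n\mid m_n]$ almost surely, and the dispatch \eqref{eq:dispatch}. They form an \emph{$\varepsilon$-equilibrium} if no type of any consumer can gain more than $\varepsilon$ in expectation by changing its message. For $\varepsilon=0$ they form a perfect Bayesian equilibrium (PBE).
\end{definition}

In our constructions, an unused message is interpreted as one of the used messages. \emph{Truthful reporting} means $m_n=\wh_n=\omega_n$. It gives the first-best dispatch $\bm x^{\FC}$. The \emph{loss} $\Loss$ of a profile is the first-best expected welfare minus the expected welfare of that profile. The recovered welfare of \cite{munif} is $\mathrm{RW}=1-\Loss/\Loss^{\mathrm{NC}}$, where $\Loss^{\mathrm{NC}}$ is the loss without communication.

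\section{Dispatch Participation and Unrestricted Tariffs}\label{sec:finite}
We begin with no restriction on the shape of the tariff. Following \cite{munif}, the \emph{active set is fixed} at $\mathcal A$ if the consumers with $x_n>0$ are exactly those in $\mathcal A$, for all posterior means and almost every $b$. In that case, for $n\in\mathcal A$, let
\[
G_n=1+2a\sum_{j\in\mathcal A\setminus\{n\}}\frac1{\alpha_j},\qquad
a_n^{\eff}=\frac a{G_n},\qquad
b_n^{\eff}=\frac1{G_n}\Big(\E[b]+2a\sum_{j\in\mathcal A\setminus\{n\}}\frac{\E[\omega_j]}{\alpha_j}\Big).
\]

\begin{theorem}[Efficiency in the Finite Game]\label{thm:finite}
For any $N$, the following hold.

(i) Given partitions of the $\Omega_n$ into finitely many nondegenerate intervals, there are continuous piecewise-linear tariffs under which reporting one's interval is a PBE. If all intervals have length at most $h$, then $\Loss\le h^2\sum_n1/(8\alpha_n)$.

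(ii) If the active set is fixed at $\mathcal A$, truthful reporting is a PBE under $t_n(x)=b_n^{\eff}x+a_n^{\eff}x^2$, $n\in\mathcal A$.

(iii) Suppose that $b$ has an atom at the lowest point $b_0$ of its support, as it does when $b$ is constant, and that $\wlo_n<b_0$ for all $n$. Then truthful reporting is a PBE under some tariffs.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:finite}.\end{IEEEproof}

The rate $p^*$ of \cite{munif} is the slope of the tariff in (ii) at the mean dispatch. The loss found there is therefore due to the linearity of the tariff. The tariffs in (i) and (iii), however, may be large and nonmonotone. We next determine when a conventional shape suffices.

\section{Increasing-Block Tariffs Under Price Risk}\label{sec:block}
\subsection{Large Populations and Price-Taking Consumers}
The \emph{$k$-replica} has $k$ independent copies of each consumer and the cost $aX^2/k+bX$. We write $\Loss_k$ for its loss. Under truthful reporting, its clearing price converges (Appendix~\ref{app:prelim}) to
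\begin{equation}\label{eq:lambda}
\lambda=\beta^{-1}(b),\qquad \beta(y)=y-2a\sum_{n\in\mathcal V}\frac{\E(\omega_n-y)^+}{\alpha_n}.
\end{equation}
Let $\mu$ be the law of $\lambda$, and let $\lambda_0\ge0$ be the lowest point of its support. In the limit, no single report moves the price. If $a=0$, this is already true in every finite game, and $\lambda=b$.

We describe a price taker in enough generality for Section~\ref{sec:multi}. Its load lies in a nonempty polyhedron $\mathcal P\subseteq\R^T$, and its utility is $\omega\cdot x-v(x)$. Here $v\in C^2(\R^T)$ and $\nabla^2v\succeq c_vI$ for some $c_v>0$. The price $\lambda\in\R^T$ has finite second moments and is independent of $\omega$. A posterior mean $r$ leads to the dispatch $D(r-\lambda)$, where
\[
D(y)=\arg\max_{x\in\mathcal P}\{y\cdot x-v(x)\}
\]
is $1/c_v$-Lipschitz. Consumer $n$ corresponds to $T=1$, $\mathcal P=[0,\infty)$ and $D(y)=y^+/\alpha_n$.

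\begin{definition}[Revealing Tariff]
Let $\Omega$ be convex, and let $t(D(r-\lambda))$ be integrable for all $r\in\Omega$. Put
\[
U(\omega,r)=\E[\omega\cdot x-v(x)-t(x)],\qquad x=D(r-\lambda).
\]
The tariff $t$ is \emph{revealing} on $\Omega$ against $\lambda$ if $U(\omega,\omega)\ge U(\omega,r)$ for all $\omega,r\in\Omega$.
\end{definition}

The next lemma is the usual uniqueness of efficient transfers \cite{holmstrom}, in the form we need.

\begin{lemma}[Revelation Identity]\label{lem:identity}
A tariff is revealing on $\Omega$ if and only if
\[
\Delta(r)=\E\big[t(D(r-\lambda))\big]-\E\big[\lambda\cdot D(r-\lambda)\big]
\]
is constant on $\Omega$.
\end{lemma}
\begin{IEEEproof}
The function $\Phi(r)=\E\max_{x\in\mathcal P}\{(r-\lambda)\cdot x-v(x)\}$ is convex, and its gradient $\E D(r-\lambda)$ is $1/c_v$-Lipschitz. By substitution,
\begin{equation}\label{eq:tangent}
U(\omega,r)=\Phi(r)+\nabla\Phi(r)\cdot(\omega-r)-\Delta(r).
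\end{equation}
If $\Delta$ is constant, convexity makes $r=\omega$ optimal. Conversely, optimality of $r=\omega$ gives $\Delta(\omega)-\Delta(r)\le|\omega-r|^2/(2c_v)$. The same holds with $\omega$ and $r$ exchanged, so $\Delta$ has zero derivative along every segment in $\Omega$.
\end{IEEEproof}

\subsection{The Characterization}
By the L\'evy--Khintchine theorem \cite[Ch.~III]{steutel}, a law $\rho$ on $[0,\infty)$ is infinitely divisible if and only if
\begin{equation}\label{eq:LK}
-\log\widetilde\rho(s)=\nu_0s+\int_{(0,\infty)}(1-e^{-sz})\,\nu(dz)
\end{equation}
for some $\nu_0\ge0$ and some measure $\nu$ with $\int\min\{1,z\}\,\nu(dz)<\infty$. The \emph{canonical measure} of $\rho$ is $K=\nu_0\delta_0+z\nu$. It is finite on bounded sets.

\begin{definition}
Let $\lambda_0<\whi$. The price is \emph{infinitely divisible below $\whi$} if $\mu$ agrees on $[0,\whi)$ with a constant multiple of an infinitely divisible law $\rho$ on $[0,\infty)$.
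\end{definition}

Prices at or above $\whi$ play no role, since nobody is served at those prices.

\begin{theorem}[Increasing Blocks and Infinite Divisibility]\label{thm:main}
Let $\lambda_0<\whi$, and consider the following statements.

(a) The price $\lambda$ is infinitely divisible below $\whi$.

(b) Every Consumer $n$ has an increasing-block tariff that is revealing on $\Omega_n$ against $\lambda$.

(c) Along some sequence $k\to\infty$, the replicas have increasing-block tariffs with uniformly bounded rates, and $\varepsilon_k$-equilibria, such that $\varepsilon_k\to0$ and $\Loss_k/k\to0$. Different copies may have different tariffs and strategies.

Then (a)$\Rightarrow$(b)$\Rightarrow$(c). More precisely, under (a), with $K$ the canonical measure of $\rho$, the tariffs
\begin{equation}\label{eq:levy}
t_n(x)=\int_{[0,\whi)}\Big(x-\frac z{\alpha_n}\Big)^{+}K(dz)
\end{equation}
are revealing. They make truthful reporting an $O(k^{-1/2})$-equilibrium of the $k$-replica, and a PBE if $a=0$. If, in addition,
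\begin{equation}\label{eq:support}
[\lambda_0,\whi]\subseteq\Omega_n\quad\text{for some }n\in\mathcal V,\tag{C}
\end{equation}
then (a), (b) and (c) are equivalent.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{remark}[Economic Interpretation]
The marginal rate of \eqref{eq:levy} is $K([0,\alpha_nx])$ for $\alpha_nx<\whi$. All consumers therefore face the same rates, with block widths scaled by $1/\alpha_n$, and the priors enter only through $\mu$. If $\mu$ itself is infinitely divisible, $K([0,z])$ rises from $\lambda_0$ to $\E[\lambda]$. The expected marginal cost, which is the flat rate of \cite{munif}, is thus the limiting top rate. The proof shows that $\Delta=0$. Hence every price-taking type has the same expected bill as under real-time pricing, and a nonnegative expected payoff.
\end{remark}

\begin{corollary}[Linear Welfare Loss]\label{cor:gap}
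Let $\lambda_0<\whi$ and assume \eqref{eq:support}. In each case below there is $c>0$ such that, for all large $k$, every PBE of the $k$-replica has $\Loss_k\ge ck$ and $\mathrm{RW}\le1-c$.

(i) The price is not infinitely divisible below $\whi$, and the tariffs are increasing-block tariffs with rates below a fixed cap.

(ii) The restriction of $\mu$ to $[0,\whi)$ is not a single atom, and the tariffs are flat, with arbitrary personalized rates.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\subsection{Exact Equilibria with Price Impact}
For $a>0$, exact equilibria require a further argument. Coarse reports change aggregate demand, and hence the price law for which the tariff was designed. We can control this feedback when the cost has a base level with random spikes above it.

\begin{theorem}[Exact Equilibria]\label{thm:exact}
Let $a>0$ and $\lambda_0<\whi$. Suppose that the law of $b$ consists of an atom of mass $q>0$ at $b_0$ and a part with a continuous density on $[b_0,\infty)$. Suppose also that $\lambda$ is infinitely divisible below $\whi$, with $\nu(dz)\ge c\,dz$ on $(0,\whi-\lambda_0)$ for some $c>0$. Then the replicas have increasing-block tariffs with uniformly bounded rates, and finite-message PBEs, such that $\Loss_k/k\to0$ and $\mathrm{RW}\to1$.
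\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

\section{Capacity Limits, Storage and Networks}\label{sec:multi}
We now consider a price taker with $T$ slots and a general polyhedron $\mathcal P$. This covers power limits, state-of-charge bounds, ramping limits and charging deadlines. The Aggregator observes the whole price vector before it schedules the load.

For $x\in\mathcal P$, let the columns of $B_x$ form a basis of the direction space of the smallest face of $\mathcal P$ containing $x$. Define
\[
J(x)=B_x\big(B_x^\top\nabla^2v(x)B_x\big)^{-1}B_x^\top,
\]
with $J(x)=0$ at a vertex. This matrix is bounded and does not depend on the choice of basis.

\begin{theorem}[Gaussian Prices]\label{thm:gauss}
Let $\lambda\in\R^T$ have mean $\bar\lambda$ and finite covariance matrix $\Sigma$.

(i) If $\lambda$ is Gaussian, possibly degenerate, then for every $\mathcal P$ and $v$ as in Section~\ref{sec:block} the tariff
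\begin{equation}\label{eq:stein}
t(x)=\bar\lambda\cdot x-\tr\big(\Sigma J(x)\big)
\end{equation}
is revealing on $\R^T$.

(ii) Conversely, let $v(x)=|x|^2/2$. Suppose that for every unit vector $\bm e$ and each $\ell\in\{1,\sqrt2\}$, the segment $\mathcal P=\{y\bm e:0\le y\le\ell\}$ has a tariff that is revealing on $\R^T$. Then $\lambda$ is Gaussian.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gauss}.\end{IEEEproof}

The tariff \eqref{eq:stein} is a time-of-use tariff minus a credit for the flexibility left in the realized schedule. It also applies to a finite network when bills may read all meters.

\begin{corollary}[Finite Networks]\label{cor:network}
Let $N$ consumers have independent Gaussian types in $\R^T$ and utilities $\omega_n\cdot x_n-v_n(x_n)$, with each $v_n$ as above. Let the joint dispatch $\bm x$ lie in a nonempty polyhedron of $\R^{NT}$, which may include linear line-flow limits. Let the cost be $C(\bm x)+b\cdot\sum_nx_n$, where $C$ is convex and $C^2$, and $b$ is constant or Gaussian and independent of the types. Then truthful reporting is a PBE under some bills $t_n(\bm x)$.
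\end{corollary}
\begin{IEEEproof}
Put $v=\sum_jv_j+C$ and fix $n$. Let $\lambda\in\R^{NT}$ have block $b$ in position $n$ and block $b-\omega_j$ in each position $j\ne n$. This vector is Gaussian and independent of $\omega_n$. Embed Consumer $n$'s type and report $r$ in $\R^{NT}$ by padding with zeros. When the others are truthful, the joint dispatch is $D(r-\lambda)$. Let $t$ be the tariff \eqref{eq:stein} for these data, and set $t_n(\bm x)=v(\bm x)-v_n(x_n)+t(\bm x)$. Consumer $n$'s expected payoff is then $U(\omega_n,r)$, so Theorem~\ref{thm:gauss}(i) applies.
\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}
\subsection{Tariffs for Standard Price Laws}
Lemma~\ref{lem:local} in Appendix~\ref{app:main} reduces the computation of \eqref{eq:levy} to solving $y\mu=K*\mu$ below $\whi$. Table~\ref{tab} lists four solutions. Lognormal prices are also infinitely divisible \cite{thorin}. For $a>0$, each of these laws is the clearing-price law for the intercept $b=\beta(\lambda)$, provided $\beta(\lambda_0)\ge0$. If also $\lambda_0<\whi$, the third row satisfies the hypotheses of Theorem~\ref{thm:exact}.

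\begin{table}[h]
\centering
\caption{Revealing increasing-block tariffs}\label{tab}
\begin{tabular}{ll}
\toprule
Law of $\lambda-\lambda_0$ & Marginal rate at $x=z/\alpha_n$\\
\midrule
$\theta$ times a Poisson variable of mean $m$ & $\lambda_0+m\theta\,\mathbf 1\{z\ge\theta\}$ (two blocks)\\
Gamma with shape $m$ and scale $\theta$ & $\lambda_0+m\theta(1-e^{-z/\theta})$\\
Zero with probability $q\in(0,1)$, else exponential of mean $\theta$ & $\lambda_0+\theta(1-e^{-z/\theta})-q\theta(1-e^{-z/(q\theta)})$\\
Uniform on $[0,L]$, with $L\ge\whi-\lambda_0$ & $\lambda_0+z$\\
\bottomrule
\end{tabular}
\end{table}

The condition can fail for very simple laws. Suppose that $\lambda$ takes exactly the two values $\lambda_0$ and $\lambda_0+\theta$, with $\lambda_0+2\theta<\whi$. The identity $y\mu=K*\mu$ forces an atom of $K$ at $\theta$. Then $K*\mu$ has an atom at $\lambda_0+2\theta$, where $\mu$ has none.

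For a multi-slot example, consider a vehicle with a fixed energy requirement and with lower and upper power limits in each slot. Let $v=\alpha|x|^2/2$ and $\Sigma=\sigma^2I$. The credit in \eqref{eq:stein} is then $\sigma^2(m-1)^+/\alpha$, where $m$ counts the slots in which the power lies strictly between its limits.

\subsection{Comparison with Flat Tariffs}
Under price risk, flat tariffs do not guarantee any fixed share of the gain from communication.

\begin{proposition}\label{prop:flat}
Let $N=1$, $a=0$, $\alpha_1=1$ and $L>1$. Let $b$ be uniform on $[0,L]$, and let $\psi_1(\omega)\propto\omega^{-4}$ on $[1,L]$. Under $t(x)=x^2/2$, truthful reporting is a PBE. Under any flat tariff, every PBE has $\mathrm{RW}\le74/\ln L$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:flat}.\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
In the single-slot quadratic model, nonbinding reports can deliver welfare arbitrarily close to the first best once the tariff may be nonlinear. For price takers, and under the support condition \eqref{eq:support}, infinite divisibility below the highest valuation decides whether increasing blocks suffice. Gaussian prices play the corresponding role for general polyhedral loads. These results show that efficient equilibria exist; uninformative equilibria remain. For $a>0$, we have obtained exact increasing-block equilibria only under the hypotheses of Theorem~\ref{thm:exact}. Removing those hypotheses is open, as are the cases of private curvature and of prices that are revealed slot by slot.

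\appendices
\section{Preliminary Estimates}\label{app:prelim}
\emph{1) Loss bounds.} Every profile satisfies
\begin{equation}\label{eq:loss}
\E\Big[\sum_n\frac{\alpha_n}2(x_n-x_n^{\FC})^2+a(X-X^{\FC})^2\Big]\le\Loss\le\sum_n\frac{\E(\omega_n-\wh_n)^2}{2\alpha_n}.
\end{equation}
For the lower bound, expand $u_{\mathrm R}(\bm\omega,\cdot)$ around its constrained maximizer $\bm x^{\FC}$. The linear term is nonpositive. For the upper bound, put $d_n=x_n^{\FC}-x_n$. The same expansion of $u_{\mathrm R}(\widehat{\bm\omega},\cdot)$ around $\bm x$ bounds the realized loss by $\sum_n[(\omega_n-\wh_n)d_n-\alpha_nd_n^2/2]$. Now maximize over each $d_n$.

\emph{2) Monotonicity.} Fix $b$ and the other posterior means, and let $x_n(r)$ be the dispatch at $\wh_n=r$. If $r'>r$ and $x_n(r)>0$, then
\begin{equation}\label{eq:mono}
x_n(r')\ge x_n(r)+\frac{r'-r}{\alpha_n+2a}.
\end{equation}
Indeed, the price weakly rises and the other loads weakly fall, so $\Lambda'-\Lambda\le2a(x_n(r')-x_n(r))$. Combine this with $\alpha_nx_n(r')\ge r'-\Lambda'$ and $\alpha_nx_n(r)=r-\Lambda$.

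\emph{3) Partitions.} Consider a partition with cell means $r_1<\dots<r_\kappa$ and interior boundaries $w_1<\dots<w_{\kappa-1}$. The payoff from message $i$ is affine in the type, with slope $\E x_n(r_i)$, and these slopes are nondecreasing in $i$. Hence reporting one's cell is optimal for all types as soon as each $w_i$ is indifferent between messages $i$ and $i+1$.

\emph{4) Price concentration.} In the $k$-replica, $\Lambda$ solves $F(\Lambda)=b$, where
\[
F(y)=y-\frac{2a}k\sum_i\frac{(\wh_i-y)^+}{\alpha_i}
\]
and the sum runs over all $kN$ copies. The slope of $F$ is at least one. Changing one message therefore moves $\Lambda$ by $O(1/k)$, uniformly.

Suppose that all copies of each consumer use the same strategy. Let $\widehat\beta(y)=\E F(y)$ and $\widehat\lambda=\widehat\beta^{-1}(b)$. Then $|\Lambda-\widehat\lambda|\le|F(\widehat\lambda)-\widehat\beta(\widehat\lambda)|$. Given $b$, the last difference is $1/k$ times a sum of $kN$ independent, centered, bounded terms. Thus
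\begin{equation}\label{eq:conc}
\E|\Lambda-\widehat\lambda|=O(k^{-1/2}).
\end{equation}
Under truthful reporting, $\widehat\lambda=\lambda$.

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
The dispatch \eqref{eq:dispatch} does not depend on the tariffs. Once the strategies are prescribed, each tariff can therefore be constructed separately. Fix $n$.

\emph{(i)} Let $Y_i=x_n(r_i)$ be the random load when the others report their cells. Define $\tau_1=0$ and
\[
\tau_{i+1}-\tau_i=w_i\,\E[Y_{i+1}-Y_i]-\tfrac{\alpha_n}2\,\E[Y_{i+1}^2-Y_i^2].
\]
By Appendix~\ref{app:prelim}, it suffices to arrange $\E t_n(Y_i)=\tau_i$ for all $i$. Let $z_i$ be the essential supremum of $Y_i$, and let $z_0=0$. By \eqref{eq:mono}, the $z_i$ increase strictly once they are positive. If $z_i=0$, then $Y_i=0$ almost surely and $\tau_i=0$. Set
\[
t_n(x)=\sum_{i:\,z_i>0}c_i\,(x-z_{i-1})^+ .
\]
The coefficient $\E(Y_j-z_{i-1})^+$ is zero for $j<i$ and positive for $j=i$. The remaining equations are therefore triangular and have a solution $(c_i)$. The loss bound follows from \eqref{eq:loss}, since a variable confined to an interval of length $h$ has variance at most $h^2/4$.

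\emph{(ii)} Inactive consumers are indifferent among messages. Let $n\in\mathcal A$, and suppose that the others are truthful. Then \eqref{eq:dispatch} gives
\[
x_n(r)=\frac{r-\xi}{\alpha_n+2a_n^{\eff}},\qquad
\xi=\frac1{G_n}\Big(b+2a\sum_{j\in\mathcal A\setminus\{n\}}\frac{\omega_j}{\alpha_j}\Big).
\]
Here $\E\xi=b_n^{\eff}$, and the variance of $x_n(r)$ does not depend on $r$. With $\bar x=\E x_n(r)$, the expected payoff is $(\omega_n-b_n^{\eff})\bar x-(\alpha_n/2+a_n^{\eff})\bar x^2$ plus a constant. It is maximized at $r=\omega_n$.

\emph{(iii)} Suppose that the others are truthful. For each $x$, maximize the others' utilities minus the operating cost subject to $x_n=x$. Let $H(x)$ be the amount by which this random maximum falls short of its value at $x=0$. In every realization, $x_n(r)$ maximizes $rx-\alpha_nx^2/2-H(x)$. Truthful reporting is therefore optimal if
\begin{equation}\label{eq:volterra}
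\E t_n(x_n(r))=R(r):=\E H(x_n(r))\qquad\text{for all }r\in\Omega_n.
\end{equation}
The function $R$ is bounded, since $0\le H(x_n(r))\le rx_n(r)$. With $t_n(0)=0$, both sides vanish for $r\le b_0$.

For $r>b_0$, put $z=(r-b_0)/(\alpha_n+2a)$, and let $\eta_z$ be the law of $x_n(r)$. Whenever $x_n(r)>0$,
\begin{equation}\label{eq:topgap}
(\alpha_n+2a)\big(z-x_n(r)\big)=b-b_0+2a\sum_{j\ne n}x_j .
\end{equation}
Thus $\eta_z$ is supported on $[0,z]$, and
\[
\eta_z(\{z\})\ge q:=\Pr(b=b_0)\prod_{j\ne n}\Pr(\omega_j<b_0)>0.
\]

Suppose that $(z-\delta)^+<x_n(r)<z$. By \eqref{eq:topgap}, either $0<b-b_0<(\alpha_n+2a)\delta$, or $a>0$ and some $j\ne n$ has $0<x_j<(\alpha_n+2a)\delta/(2a)$. In the second case, $\omega_j=r-\alpha_nx_n(r)+\alpha_jx_j$ lies within $O(\delta)$ of the fixed number $r-\alpha_nz$. The probabilities of both events tend to zero with $\delta$, uniformly in $z$. Fix $\delta$ so that their sum is at most $q/4$, and choose $M$ with $e^{-M\delta}\le q/4$.

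Equation \eqref{eq:volterra} now reads
\[
t_n(z)=\frac1{\eta_z(\{z\})}\Big(R(r)-\int_{(0,z)}t_n\,d\eta_z\Big).
\]
Consider bounded Borel functions on the bounded range of $z$, with the norm $\sup_ze^{-Mz}|t(z)|$. The right side is a contraction with constant at most $(q/4+e^{-M\delta})/q\le1/2$. Its fixed point, extended by zero, is the required tariff.\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}}\label{app:main}
The following lemma is a local version of Steutel's identity \cite[Ch.~III]{steutel}.

\begin{lemma}\label{lem:local}
Let $\lambda_0<\whi$. The price is infinitely divisible below $\whi$ if and only if some finite measure $K$ on $[0,\infty)$ satisfies
\begin{equation}\label{eq:steutel}
y\mu=K*\mu\quad\text{on }[0,\whi).
\end{equation}
In that case, one may take for $K$ the canonical measure of $\rho$ restricted to $[0,\whi)$.
\end{lemma}
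\begin{IEEEproof}
Differentiating \eqref{eq:LK} gives $-\widetilde\rho\,'=\widetilde K\widetilde\rho$, that is, $y\rho=K*\rho$. On $[0,\whi)$, this identity involves only the restrictions of $\rho$ and $K$ to $[0,\whi)$. It is linear in $\rho$, so it implies \eqref{eq:steutel}.

Conversely, assume \eqref{eq:steutel}. Then
\[
K(\{0\})\,\mu([0,\whi))\le\int_{[0,\whi)}y\,d\mu<\whi\,\mu([0,\whi)).
\]
Since $\widetilde K(s)\to K(\{0\})$ as $s\to\infty$, we have $\widetilde K(s)<\whi$ for large $s$. Define an operator on measures by
\[
(A\eta)(dy)=\mathbf 1\{y\ge\whi\}\,y^{-1}(K*\eta)(dy).
\]
It satisfies $\widetilde{A\eta}\le\widetilde K\widetilde\eta/\whi$. Hence $\eta=\sum_{j\ge0}A^j(\mu|_{[0,\whi)})$ has a finite Laplace transform for large $s$. This measure agrees with $\mu$ on $[0,\whi)$. It satisfies $y\eta=K*\eta$ on $[0,\whi)$ by hypothesis, and on $[\whi,\infty)$ by construction. Therefore $-\widetilde\eta\,'=\widetilde K\widetilde\eta$ for large $s$.

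Let $\rho$ be the law \eqref{eq:LK} with $\nu_0=K(\{0\})$ and $\nu(dz)=z^{-1}K(dz)$ on $(0,\infty)$. Its transform solves the same linear differential equation. By uniqueness of Laplace transforms, $\eta$ is a multiple of $\rho$.
\end{IEEEproof}

Every increasing-block tariff of Consumer $n$ has the form $t(x)=\int(x-z/\alpha_n)^+K(dz)$ for a finite measure $K$ on $[0,\infty)$. Since $((r-\lambda)^+-z)^+=(r-\lambda-z)^+$ for $z\ge0$, the function in Lemma~\ref{lem:identity} satisfies
\begin{equation}\label{eq:wedge}
\alpha_n\Delta(r)=\int(r-y)^+\,(K*\mu-y\mu)(dy).
\end{equation}

\emph{1) (a) implies (b).} For the tariff \eqref{eq:levy}, equations \eqref{eq:steutel} and \eqref{eq:wedge} give $\Delta(r)=0$ for all $r\le\whi$. Apply Lemma~\ref{lem:identity}.

\emph{2) (b) implies (c).} Truthful reporting has no loss. When the others are truthful, Appendix~\ref{app:prelim} gives $\E|\Lambda-\lambda|=O(k^{-1/2})$, uniformly in one consumer's report $r$. Loads are bounded, and payoffs are Lipschitz in the load. The expected payoff is therefore $U(\omega,r)+O(k^{-1/2})$, uniformly in $\omega$ and $r$. If $a=0$, the error is zero.

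\emph{3) A revealing tariff for the consumer in \eqref{eq:support} implies (a).} Let this consumer have a revealing increasing-block tariff with measure $K$. The right side of \eqref{eq:wedge} vanishes for $r\le\lambda_0$, and it is constant on $[\lambda_0,\whi]$ by Lemma~\ref{lem:identity}. It therefore vanishes on $(-\infty,\whi]$. Taking two distributional derivatives gives \eqref{eq:steutel}, and Lemma~\ref{lem:local} gives (a).

\emph{4) Under \eqref{eq:support}, (c) yields such a tariff.} Let $n$ be the consumer in \eqref{eq:support}. Apply \eqref{eq:loss} to the $k$-replica, where $a$ is replaced by $a/k$ and $\Lambda=b+2aX/k$. This gives
\[
\E(\Lambda-\Lambda^{\FC})^2\le4a\Loss_k/k\to0,
\]
so $\E|\Lambda-\lambda|\to0$ by \eqref{eq:conc}. It also gives, for each $k$, a copy of Consumer $n$ with
\[
\E(x-x^{\FC})^2\le\frac{2\Loss_k}{\alpha_nk}\to0.
\]
Let $t^k$ be the tariff of this copy, and let $r_k(\omega)$ be the posterior mean induced by its type $\omega$. The preceding limits imply
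\[
\E\big|(r_k(\omega)-\lambda)^+-(\omega-\lambda)^+\big|\to0.
\]
Put $Q(r)=\E(r-\lambda)^+$. Since $\omega$ and $\lambda$ are independent, $\E|Q(r_k(\omega))-Q(\omega)|\to0$. The function $Q$ is continuous, vanishes up to $\lambda_0$, and increases strictly afterwards. Hence, along a subsequence,
\begin{equation}\label{eq:reports}
\max\{r_k(\omega),\lambda_0\}\to\max\{\omega,\lambda_0\}\quad\text{for almost every }\omega\in\Omega_n.
\end{equation}

The rates are uniformly bounded. Along a further subsequence, $t^k$ therefore converges locally uniformly to an increasing-block tariff $t$. Let $U$ be the price-taking payoff under $t$. One message moves $\Lambda$ by only $O(1/k)$, so the copy's payoff from a message with posterior mean $r$ is $U(\omega,r)+o(1)$, uniformly in $\omega$ and $r$. Type $\omega$ can imitate type $\omega'$, and thus
\[
U(\omega,r_k(\omega))\ge U(\omega,r_k(\omega'))-\varepsilon_k-o(1).
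\]
The function $U$ is continuous and depends on $r$ only through $\max\{r,\lambda_0\}$. By \eqref{eq:reports}, $U(\omega,\omega)\ge U(\omega,\omega')$ for almost all pairs, and by continuity for all pairs. So $t$ is revealing, and Step~3 completes the proof of the theorem.

\emph{5) Proof of the corollary.} By \eqref{eq:loss}, $\Loss^{\mathrm{NC}}_k=O(k)$. It therefore suffices to exclude a sequence of PBEs with $\Loss_k/k\to0$. In case (i), the theorem does so.

In case (ii), suppose that such a sequence exists. The derivation of \eqref{eq:reports} did not use the tariffs. Choose two types that satisfy \eqref{eq:reports} and have different values of $Q$. The difference between their expected loads stays away from zero, so their two incentive constraints bound the flat rate of the selected copy. Step~4 then yields a revealing flat tariff with some real rate $p$. The calculation of Step~3, with $K=p\delta_0$, gives $y\mu=p\mu$ on $[0,\whi)$. Thus $\mu$ is a single atom there, a contradiction.\hfill$\blacksquare$

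\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We choose welfare-optimal partitions in the limit population, show that they leave the price infinitely divisible below $\whi$, and then correct the tariffs for finite $k$. The first step uses the known principle that welfare-optimal partitions are incentive compatible under efficient transfers; see \cite{blumrosen}.

\emph{1) Optimal partitions.} Let $\Pi$ assign an interval partition to each $n\in\mathcal V$, and let $\wh_n$ be the cell mean. Define $\beta_\Pi$ and $\lambda_\Pi$ by \eqref{eq:lambda} with $\wh_n$ in place of $\omega_n$, and let $\lambda_{\Pi,0}=\beta_\Pi^{-1}(b_0)$. The limit loads are $x_n=(\wh_n-\lambda_\Pi)^+/\alpha_n$. With $X=\sum_n\E[x_n\mid b]$, we have $\lambda_\Pi=b+2aX$. By \eqref{eq:conc}, welfare divided by $k$ converges to
\begin{align}
W(\Pi)&=\sum_n\E\Big[\omega_nx_n-\frac{\alpha_n}2x_n^2\Big]-\E[aX^2+bX]\notag\\
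&=\E_b\min_y\Big\{\sum_n\frac{\E[((\wh_n-y)^+)^2]}{2\alpha_n}+\frac{(y-b)^2}{4a}\Big\}.\label{eq:dual}
\end{align}
The second equality follows by substituting the unique minimizer $y=\lambda_\Pi$. Define $W^{\FC}$ in the same way for truthful reports. The expansions that prove \eqref{eq:loss} give the same two bounds for $W^{\FC}-W(\Pi)$, with the present meaning of $X$.

Let $\Pi$ maximize $W$ over profiles with at most $\kappa$ cells per consumer. A maximizer exists, because $W$ is continuous in the ordered boundaries. Comparison with uniform partitions gives $W(\Pi)\to W^{\FC}$ as $\kappa\to\infty$. Delete the empty cells, and merge each consumer's cells whose means are at most $\lambda_{\Pi,0}$. This changes neither $\lambda_\Pi$ nor $W(\Pi)$, and now only the first cell can have such a mean.

Fix a consumer, and let $\Phi(r)=\E[((r-\lambda_\Pi)^+)^2]/(2\alpha_n)$. By the envelope theorem applied to \eqref{eq:dual}, the first-order condition at an interior boundary $w_i$, divided by $\psi_n(w_i)$, is
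\begin{equation}\label{eq:indiff}
\Phi(r_i)+\Phi'(r_i)(w_i-r_i)=\Phi(r_{i+1})+\Phi'(r_{i+1})(w_i-r_{i+1}).
\end{equation}
By \eqref{eq:tangent}, type $w_i$ is then indifferent between $r_i$ and $r_{i+1}$ under any tariff that is revealing against $\lambda_\Pi$.

\emph{2) Convergence of the price density.} Apply the lower bound in \eqref{eq:loss} on the event $b=b_0$, which has probability $q$. As $\kappa\to\infty$, it gives $\lambda_{\Pi,0}\to\lambda_0$ and
\[
\E\big|(\wh_n-\lambda_{\Pi,0})^+-(\omega_n-\lambda_0)^+\big|\to0 .
\]
Consequently $\epsilon:=\sup_{y\ge\lambda_{\Pi,0}}|\beta_\Pi(y)-\beta(y)|\to0$.

The function $\beta_\Pi$ is concave, and $\beta_\Pi\ge\beta$ on $\R$ by Jensen's inequality. The derivative $\beta'$ is Lipschitz with some constant $M$, because the priors are bounded. Write $\beta_\Pi'$ for the right derivative. For $y\ge\lambda_{\Pi,0}$ and all real $u$,
\[
\beta(y)+\epsilon+\beta_\Pi'(y)u\ \ge\ \beta_\Pi(y+u)\ \ge\ \beta(y)+\beta'(y)u-Mu^2/2 .
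\]
Optimizing over $u$ gives $|\beta_\Pi'(y)-\beta'(y)|\le\sqrt{2M\epsilon}$.

Let $f_b$ be the density of the nonatomic part of $b$. The law of $\lambda-\lambda_0$ is $q\delta_0+f(z)\,dz$, where
\[
f(z)=f_b\big(\beta(\lambda_0+z)\big)\,\beta'(\lambda_0+z)
\]
is continuous on $[0,\infty)$. The law of $\lambda_\Pi-\lambda_{\Pi,0}$ is $q\delta_0+f_\Pi(z)\,dz$, with the analogous formula. The estimates above show that $f_\Pi\to f$ uniformly on bounded sets.

\emph{3) Stability of infinite divisibility.} Let $g$ and $g_\Pi$ be the unique locally integrable solutions on $[0,\infty)$ of the Volterra equations
\begin{equation}\label{eq:g}
qg+g*f=zf,\qquad qg_\Pi+g_\Pi*f_\Pi=zf_\Pi .
\end{equation}
The solution $g$ is continuous. Evaluating \eqref{eq:steutel} at the atom $\lambda_0$ gives $K(\{0\})=\lambda_0$. The rest of \eqref{eq:steutel} then says that $z\nu$ has density $g$ on $(0,\whi-\lambda_0)$. By hypothesis and continuity, $g(z)\ge c'z$ on $[0,\ell]$ for some $c'>0$ and some $\ell>\whi-\lambda_0$.

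Let $\epsilon'=\sup_{[0,\ell]}|f_\Pi-f|$. Subtracting the equations in \eqref{eq:g} gives, on $[0,\ell]$,
\[
q\,|g_\Pi-g|(z)\le C\epsilon'z+C\int_0^z|g_\Pi-g|,
\]
with $C$ independent of $\kappa$. Gr\"onwall's inequality yields $|g_\Pi-g|(z)\le C'\epsilon'z$. For large $\kappa$ we therefore have $g_\Pi(z)\ge c'z/2$ on $[0,\ell]$, and also $\lambda_{\Pi,0}+\ell>\whi$.

The positive measure $K_\Pi=\lambda_{\Pi,0}\delta_0+\mathbf 1_{[0,\ell]}\,g_\Pi\,dz$ thus satisfies \eqref{eq:steutel} for the law of $\lambda_\Pi$. By \eqref{eq:wedge}, the tariff
\[
t_n^\Pi(x)=\int(x-z/\alpha_n)^+K_\Pi(dz)
\]
is revealing against $\lambda_\Pi$. Its rates are bounded uniformly in $\kappa$. Its second derivative is bounded below by a positive constant on each compact subset of $(0,\ell/\alpha_n)$.

\emph{4) Correction for finite $k$.} Fix a large $\kappa$, and let all copies report their cells. Fix $n$, and let $Y_j^k$ be a copy's load after message $j$. By Appendix~\ref{app:prelim}, $Y_j^k$ converges in $L^1$ to $Y_j=(r_j-\lambda_\Pi)^+/\alpha_n$. By \eqref{eq:indiff}, the boundary indifference conditions hold under $t_n^\Pi$ up to $o(1)$.

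The largest value of $Y_j$ is $z_j=(r_j-\lambda_{\Pi,0})^+/\alpha_n$, and it has probability at least $q$. By Step~1, $0\le z_1<z_2<\dots<\ell/\alpha_n$. For $i\ge2$, choose $\chi_i$ with $\chi_i(0)=\chi_i'(0)=0$ whose second derivative is the indicator of a nondegenerate compact subinterval of $(z_{i-1},z_i)$.

Under the tariff $t_n^\Pi+\sum_{i\ge2}c_i\chi_i$, exact indifference is a square linear system in $(c_i)$. Its right side is $o(1)$, and its matrix has entries
\[
\E\chi_i(Y_j^k)-\E\chi_i(Y_{j-1}^k),\qquad i,j\ge2 .
\]
In the limit these entries are zero for $j<i$ and positive for $j=i$. For large $k$, the system therefore has a solution with $c_i=o(1)$. By Step~3, the corrected tariff is still an increasing-block tariff. By Appendix~\ref{app:prelim}, the profile $\Pi$ is a PBE under it.

For this PBE, $\Loss_k/k\to W^{\FC}-W(\Pi)$. Letting $\kappa$ grow slowly enough with $k$ gives $\Loss_k/k\to0$. Finally, $\Loss_k^{\mathrm{NC}}/k$ converges to the limit loss of the one-cell partitions. That loss is positive by the lower bound in \eqref{eq:loss}, because at $b=b_0$ the first-best load of a consumer with $\whi_n=\whi$ depends on its type. Hence $\mathrm{RW}\to1$.\hfill$\blacksquare$

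\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\emph{(i)} Write $\lambda=\bar\lambda+SZ$, with $S=\Sigma^{1/2}$ and $Z$ standard normal in $\R^T$. Fix $r$, and consider the Lipschitz map $g(z)=D(r-\bar\lambda-Sz)$.

For a face $\mathcal F$ of $\mathcal P$, let $D_{\mathcal F}(y)$ maximize $y\cdot x-v(x)$ over the affine hull of $\mathcal F$. Let $B$ be a basis matrix for the direction space of $\mathcal F$. By the implicit function theorem, $D_{\mathcal F}$ is $C^1$, with Jacobian
\[
B\big(B^\top\nabla^2v(D_{\mathcal F}(y))B\big)^{-1}B^\top .
\]
If $D(y)$ lies in the relative interior of $\mathcal F$, concavity gives $D(y)=D_{\mathcal F}(y)$. Two locally Lipschitz maps have equal Jacobians almost everywhere on the set where they agree. There are finitely many faces, so $\nabla g(z)=-J(g(z))S$ for almost every $z$.

Stein's identity \cite{stein} states that $\E[Z\cdot h(Z)]=\E\tr\nabla h(Z)$ for Lipschitz $h:\R^T\to\R^T$. With $h=Sg$, it gives
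\[
\E\big[(\lambda-\bar\lambda)\cdot D(r-\lambda)\big]=-\E\tr\big(\Sigma J(D(r-\lambda))\big).
\]
Thus $\Delta(r)=0$ for every $r$, and Lemma~\ref{lem:identity} applies.

\emph{(ii)} Fix $\bm e$. Let $\eta$ be the law of $\bm e\cdot\lambda$, and let $\varphi$ be its characteristic function. Put $d(y)=\min\{y^+,\ell\}$. The dispatch is $d(\bm e\cdot(r-\lambda))\,\bm e$. For the given revealing tariff $t$, put $\tau(y)=t(d(y)\bm e)-t(0)$, which is a bounded function. Lemma~\ref{lem:identity} says that $\tau*\eta-d*(y\eta)$ is constant on $\R$. Differentiating in the sense of distributions gives
\[
\tau'*\eta=\mathbf 1_{[0,\ell]}*(y\eta).
\]
The distribution $\tau'$ is supported in $[0,\ell]$. Its Fourier transform is the entire function
\[
\Gamma_\ell(s)=\tau(\ell)e^{is\ell}-is\int_0^\ell\tau(y)e^{isy}\,dy .
\]
Taking Fourier transforms, we obtain
\begin{equation}\label{eq:fourier}
(1-e^{is\ell})\,\varphi'(s)=s\,\Gamma_\ell(s)\,\varphi(s),\qquad s\in\R.
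\end{equation}

The function $h_\ell(s)=s\Gamma_\ell(s)/(1-e^{is\ell})$ is meromorphic, and its poles are nonzero multiples of $2\pi/\ell$. On a real neighborhood of zero, both $h_1$ and $h_{\sqrt2}$ equal $\varphi'/\varphi$, so they coincide everywhere. They can have no common pole. Hence $h_1$ is entire.

The circles $|s|=(2j+1)\pi$ stay at distance at least $\pi$ from $2\pi\mathbb Z$. On them, with constants independent of $j$,
\[
|1-e^{is}|\ge c\max\{1,e^{-\operatorname{Im}s}\},\qquad
|\Gamma_1(s)|\le C(1+|s|)\max\{1,e^{-\operatorname{Im}s}\}.
\]
So $|h_1(s)|=O(|s|^2)$ on these circles, and Cauchy's estimates show that $h_1$ is a polynomial of degree at most two. At the real points $s=(2j+1)\pi$, the Riemann--Lebesgue lemma gives $h_1(s)=o(s^2)$. Thus $h_1$ is affine.

By \eqref{eq:fourier} and continuity, $\varphi'=h_1\varphi$ on $\R$. Hence $\varphi$ is the exponential of a polynomial of degree at most two, and $\bm e\cdot\lambda$ is Gaussian. This holds for every $\bm e$, so $\lambda$ is Gaussian.\hfill$\blacksquare$

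\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}
For $r\in[1,L]$ and $x=(r-b)^+$, we have
\[
\E x=\frac{r^2}{2L},\qquad \E\Big[\frac{x^2}2\Big]=\E[bx]=\frac{r^3}{6L}.
\]
The tariff $x^2/2$ is therefore revealing, by Lemma~\ref{lem:identity}. Expected welfare under any profile is $\E[\wh^3]/(6L)$.

Under a flat rate $p$, type $\omega$ receives $[(\omega-p)r^2/2-r^3/6]/L$ from the posterior mean $r$. For $r>0$, this payoff increases strictly while $r<2(\omega-p)$ and decreases strictly afterwards. It has strictly increasing differences, so in a PBE the induced posterior mean $r(\omega)$ is nondecreasing. Its level sets are therefore intervals. The prior mean of an interval with left end $u$ is at most $3u/2$. Hence $r(\omega)\le3\omega/2$ almost everywhere and, by monotonicity, for all $\omega<L$.

Let $u=\max\{4p,1\}$. If $\omega<\omega'$ are close enough to a given point of $(u,L)$, then
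\[
r(\omega)\le r(\omega')\le3\omega'/2<2(\omega-p).
\]
Optimality for type $\omega$ forces $r(\omega)=r(\omega')$. So $r$ is constant on $(u,L)$, and $r\le3u/2$ on $[1,L)$. This bound is trivial if $u\ge L$. Types $\omega\le p$ prefer the lowest posterior mean, so they induce $r(1)\le3/2$. Since $\Pr(\omega>p)\le p^{-3}$ for $p>0$, we conclude that
\[
\E[\wh^3]\le(3/2)^3+6^3<220 .
\]
On the other hand, $\E[\omega^3]\ge3\ln L$. Welfare without communication is nonnegative, so $\mathrm{RW}\le\E[\wh^3]/\E[\omega^3]\le74/\ln L$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{groves} T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.
\bibitem{agv} C.~d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{J. Public Econ.}, vol.~11, 1979.
\bibitem{chao} H.-P. Chao and R.~Wilson, ``Priority service: Pricing, investment, and market organization,'' \emph{Amer. Econ. Rev.}, vol.~77, 1987.
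\bibitem{borenstein} S.~Borenstein and S.~Holland, ``On the efficiency of competitive electricity markets with time-invariant retail prices,'' \emph{RAND J. Econ.}, vol.~36, 2005.
\bibitem{munif} H.~Munif, C.~Zhang, S.~Lasaulce, O.~Beaude, V.~S. Varma, M.~Ghogho, and H.~V. Poor, ``Pricing for information revelation in demand response: A strategic communication approach,'' arXiv:2603.03560, 2026.
\bibitem{cs} V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, 1982.
\bibitem{larrousse} B.~Larrousse, O.~Beaude, and S.~Lasaulce, ``Crawford--Sobel meet Lloyd--Max on the grid,'' in \emph{Proc. IEEE ICASSP}, 2014.
\bibitem{gordon} S.~Gordon, ``On infinite cheap talk equilibria,'' working paper, 2010.
\bibitem{melumad} N.~D. Melumad and S.~Reichelstein, ``Value of communication in agencies,'' \emph{J. Econ. Theory}, vol.~47, 1989.
\bibitem{caillaud} B.~Caillaud, R.~Guesnerie, and P.~Rey, ``Noisy observation in adverse selection models,'' \emph{Rev. Econ. Stud.}, vol.~59, 1992.
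\bibitem{steutel} F.~W. Steutel and K.~van Harn, \emph{Infinite Divisibility of Probability Distributions on the Real Line}. New York: Marcel Dekker, 2004.
\bibitem{stein} C.~M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, 1981.
\bibitem{meyer} M.~Meyer and M.~Woodroofe, ``On the degrees of freedom in shape-restricted regression,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{holmstrom} B.~Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol.~47, 1979.
\bibitem{thorin} O.~Thorin, ``On the infinite divisibility of the lognormal distribution,'' \emph{Scand. Actuar. J.}, 1977.
\bibitem{blumrosen} L.~Blumrosen and M.~Feldman, ``Mechanism design with a restricted action space,'' \emph{Games Econ. Behav.}, vol.~82, 2013.
\end{thebibliography}
\end{document}
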